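\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{cite}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\setM}{\mathscr{M}}
\newcommand{\setN}{\mathscr{N}}
\newcommand{\setY}{\mathscr{Y}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\ext}[1]{{\wedge}^{#1}}
\DeclareMathOperator{\Rot}{Rot}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Question}

\begin{document}
\title{On the Berger--Wang formula for matrix products\\
with alternating factors from a finite set and a feedback class}
\author{Claude}
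\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study products $A_{n}B_{n}\cdots A_{1}B_{1}$ in which the $A_{i}$ are arbitrary elements of a finite set $\setA$, while the $B_{i}$ are selected from an affine space $\setB$ with knowledge of the sequence $\{A_{i}\}$. The space $\setB$ is either complex, or real with its direction spanned by matrices of rank one. The second case covers memoryless output feedback with any prescribed zero pattern and no bound on the gains. We prove that the best growth rate that can be guaranteed against all sequences $\{A_{i}\}$, the lower minimax joint spectral radius, is the supremum of the best rates against periodic sequences. We express it through those eigenvalues of exterior powers that the controls cannot move. Consequently this radius satisfies the Berger--Wang formula and, for rational data, can be computed to any accuracy. No invertibility, positivity or irreducibility is needed. Examples show that the reduction to periodic sequences can fail when $\setA$ is only compact or when $\setB$ is a segment.
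\end{abstract}

\section{Introduction}

Let $\bbF$ be $\bbR$ or $\bbC$, and let $\setM(p,q)$ stand for the $p\times q$ matrices over $\bbF$. Given a nonempty finite set $\setA\subset\setM(N,M)$ and a nonempty set $\setB\subset\setM(M,N)$, form the products
\begin{equation}\label{E:prod}
A_{n}B_{n}\cdots A_{1}B_{1},\qquad A_{i}\in\setA,~B_{i}\in\setB.
\end{equation}
Kozyakin~\cite{K18} calls them \emph{path-dependent stabilizable} if every sequence of disturbances $\{A_{i}\}$ can be matched by a sequence of controls $\{B_{i}\}$ that makes them tend to zero. For finite sets he proved that the convergence can then be made uniformly exponential. Its best rate is the \emph{lower minimax joint spectral radius}~\cite{K19}
\begin{equation}\label{E:mu}
\mu(\setA,\setB)=\lim_{n\to\infty}\Bigl(\max_{A_{i}\in\setA}\,\inf_{B_{i}\in\setB}\|A_{n}B_{n}\cdots A_{1}B_{1}\|\Bigr)^{1/n}.
\end{equation}

These results leave open the question of what prevents stabilization. The limit in~\eqref{E:mu} is also an infimum, so products of a fixed length bound $\mu$ only from above. When there are no controls, matching lower bounds come from the Berger--Wang theorem~\cite{BW}, which recovers the joint spectral radius from the eigenvalues of finite products. In~\cite[Section~6]{K19} it is asked for which sets $\setA$ and $\setB$ an analogue of this theorem holds. The analogue is established there for the so-called hourglass sets of positive matrices. For arbitrary finite sets $\setB$ no effective family of matching lower bounds can exist, since $\mu(\{I\},\setB)$ is the lower spectral radius, which no algorithm can approximate~\cite{TB}.

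We answer the question for the sets $\setB$ that occur in the design of a feedback. Consider a plant that switches among finitely many regimes $a=1,\ldots,s$, closed by a memoryless controller:
\begin{equation}\label{E:plant}
x(n)=F_{a_{n}}x(n-1)+G_{a_{n}}u(n),\qquad y(n)=H_{a_{n}}x(n-1),\qquad u(n)=K_{n}y(n).
\end{equation}
Some prescribed entries of the gain $K_{n}$ may be required to vanish, as in decentralized control, and the others are free. Let $A_{a}$ be the block row $(F_{a},0,\ldots,G_{a},\ldots,0)$, and let $B$ be the block column with blocks $I,K^{(1)}H_{1},\ldots,K^{(s)}H_{s}$. Then $A_{a}B=F_{a}+G_{a}K^{(a)}H_{a}$, so the transition matrices of~\eqref{E:plant} have the form~\eqref{E:prod}. Here $\setB$ is an affine space, and each free entry of a gain moves $B$ in a direction of rank at most one. Real affine spaces of this kind, and all complex affine spaces, will be called \emph{feedback classes}.

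Our main result, Theorem~\ref{T:main}, describes all obstructions to stabilization when $\setA$ is finite and $\setB$ is a feedback class. They are the \emph{fixed modes} of the exterior powers of the products~\eqref{E:prod} along \emph{periodic} disturbances. In particular, the Berger--Wang formula holds for $\mu$. Under the same hypotheses we deduce that $\mu$ is computable for rational data, and that $\mu=0$ exactly when all products can be annihilated in a bounded number of steps. If each set $A\setB$ contains an invertible matrix, the obstructions reduce to determinants that do not depend on the controls.

Several earlier results concern parts of this problem. Fixed modes of a single plant were introduced by Wang and Davison~\cite{WD}, and Anderson and Moore~\cite{AM} found that time-varying gains can remove some of them. Memoryless time-varying output feedback was studied for a single plant in~\cite{Leonov,AW}, and for a generic time-varying plant with one input and one output in~\cite{Weiss}. For switching plants with unstructured feedback there are increasing families of linear matrix inequalities that characterize stabilizability~\cite{LK,ELD}; like~\eqref{E:mu}, they certify success rather than failure. Controllability along all switching paths is decidable~\cite{BE}. For the game in which the controls are chosen without foresight see~\cite{ACD,AGMM}, and for boundedness of the products~\eqref{E:prod} see~\cite{K20,K26}. To our knowledge, the reduction of the optimal rate to periodic disturbances is new even for state feedback.

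The proof has two independent parts. First we show that the controller loses nothing, at the exponential scale, by using actual products instead of affine combinations of their exterior powers. Here we adapt the idea of Bochi and Viana~\cite{BV} of lowering the norm of an exterior power by a change in the middle of a long product; it was applied to the lower spectral radius in~\cite{BM}. Then we prove a Berger--Wang formula for affine hulls. The use of a maximizing measure and of recurrence for formulas of this type is due to Morris~\cite{Mo12,Mo13}, and the use of elements of least rank is standard for matrix semigroups~\cite{RR}. The additional difficulty is that an arbitrarily small error can destroy a fixed mode, so approximate recurrence is not enough. We construct subspaces that take only countably many values and therefore recur exactly.

\section{Path-Dependent Stabilizability and Fixed Modes}

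All vector norms below are Euclidean, and matrix norms are the corresponding operator norms. The spectral radius is denoted by $\rho$. We write $\ext{k}X$ for the $k$th exterior power of $X$, that is, the matrix of its minors of order $k$. Recall that $\ext{k}(XY)=(\ext{k}X)(\ext{k}Y)$, and that the singular values of $\ext{k}X$ are the products of $k$ singular values of $X$ with distinct indices.

\begin{definition}\label{D:class}
A \emph{feedback class} is a set
\[
\setB=\{E_{0}+t_{1}E_{1}+\cdots+t_{m}E_{m}:~t_{j}\in\bbF\},\qquad E_{j}\in\setM(M,N),\quad m\ge1,
\]
where either $\bbF=\bbC$, or $\bbF=\bbR$ and each of $E_{1},\ldots,E_{m}$ has rank at most one.
\end{definition}

A \emph{word} is a finite sequence $w=(A_{1},\ldots,A_{n})$ of elements of $\setA$, and $|w|=n$ is its length. Let $\Pi(w)$ be the set of all products~\eqref{E:prod} with these $A_{i}$; for the empty word it is $\{I\}$. Then $\Pi(uv)=\Pi(v)\Pi(u)$. For a feedback class we write the elements of $\Pi(w)$ as $X_{w}(t)$, $t\in\bbF^{m|w|}$. The best growth per period against the periodic disturbance $www\ldots$ is
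\[
\check\rho(w)=\lim_{j\to\infty}\Bigl(\inf_{X\in\Pi(w^{j})}\|X\|\Bigr)^{1/j}.
\]

The link between stabilizability and $\mu$ is the following result~\cite[Theorems~2 and~7]{K18}.

\begin{theoremA}[Kozyakin]
Let $\setA$ and $\setB$ be finite. If every sequence $\{A_{n}\}$ begins with a word $w$ such that $\Pi(w)$ contains a matrix of norm less than one, then $\mu(\setA,\setB)<1$.
\end{theoremA}

It follows that for infinite $\setB$, too, path-dependent stabilizability is equivalent to $\mu<1$. Indeed, if the products are stabilizable, then by compactness of the space of sequences $\{A_{n}\}$ the hypothesis of Theorem~A holds for a finite subset of $\setB$. Conversely, let $\theta>\mu$. For some $n$, each word of length $n$ admits a product of norm less than $\theta^{n}$. Using these products one after another, we achieve the rate $\theta$ with finitely many controls and with a preview of at most $n$ disturbances. In particular, $\mu(\setA,\setB)$ is the infimum of $\mu(\setA,\setB_{0})$ over the finite subsets $\setB_{0}\subset\setB$.

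\begin{definition}\label{D:mode}
Let $1\le k\le N$. A number $\lambda\in\bbC$ is a \emph{fixed mode of order $k$} of a nonempty word $w$ if there are subspaces $W\subset U\subset\ext{k}\bbC^{N}$ with $\dim U/W=1$ such that every matrix $\ext{k}X$, $X\in\Pi(w)$, preserves $U$ and $W$ and acts on $U/W$ as multiplication by $\lambda$. We put
\[
\sigma_{k}=\sup\bigl\{|\lambda|^{1/|w|}:~\lambda\text{ is a fixed mode of order $k$ of a word }w\bigr\},
\]
where the supremum of the empty set is zero.
\end{definition}

For example, if $\setB=\{I\}$, then the fixed modes of order one are the eigenvalues of $A_{n}\cdots A_{1}$. Next, consider the closed-loop matrices $F+e_{a}K$, $a=1,2$, where $F$ is twice the rotation of the plane by $\pi/2$, the $e_{a}$ are the coordinate vectors, and $K$ is an arbitrary row. Each regime is controllable, but the word $(1,2)$ has the fixed mode $-4$, with $W=\bbC e_{2}$. Finally, the matrices $\left(\begin{smallmatrix}t&-4\\1&0\end{smallmatrix}\right)$, $t\in\bbR$, have no common invariant line, but their determinant $4$ is a fixed mode of order two.

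We also need a linear relaxation of~\eqref{E:mu}. Let $L_{k}(w)$ be the complex affine hull of the set $\{\ext{k}X:X\in\Pi(w)\}$, and let $d_{k}(w)$ be the least norm of a matrix in $L_{k}(w)$. The space $L_{k}(uv)$ is the affine hull of $L_{k}(v)L_{k}(u)$. Hence $d_{k}(uv)\le d_{k}(u)d_{k}(v)$, and we can define
\begin{equation}\label{E:delta}
\delta_{k}=\lim_{n\to\infty}\Bigl(\max_{|w|=n}d_{k}(w)\Bigr)^{1/n}=\inf_{n\ge1}\Bigl(\max_{|w|=n}d_{k}(w)\Bigr)^{1/n}.
\end{equation}

\begin{theorem}\label{T:main}
Let $\setA$ be finite and let $\setB$ be a feedback class. Then $\delta_{k}=\sigma_{k}$ for $k=1,\ldots,N$, and
\begin{equation}\label{E:main}
\mu(\setA,\setB)=\max_{1\le k\le N}\sigma_{k}^{1/k}
=\sup_{w}\check\rho(w)^{1/|w|}
=\limsup_{n\to\infty}\Bigl(\max_{|w|=n}\,\inf_{X\in\Pi(w)}\rho(X)\Bigr)^{1/n}.
\end{equation}
In particular, the products~\eqref{E:prod} are path-dependent stabilizable if and only if there is $\theta\in(0,1)$ such that $|\lambda|\le\theta^{|w|}$ for every fixed mode $\lambda$ of every word $w$.
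\end{theorem}

The proof rests on three lemmas. The first of them is the only place where the rank condition of Definition~\ref{D:class} is used.

\begin{lemma}\label{L:root}
Let $\setB$ be a feedback class, let $\xi,\eta\in\ext{k}\bbF^{N}$ be unit vectors, and put $p(t)=\eta^{*}(\ext{k}X_{w}(t))\xi$. Suppose that $t$ and $t'$ differ in one coordinate and that
\[
\|X_{w}(t)\|\le H,\qquad \|X_{w}(t')\|\le H,\qquad |p(t)-p(t')|\ge\varkappa,
\]
where $H\ge1\ge\varkappa>0$. Then $p$ has a zero $t''\in\bbF^{m|w|}$ with $\|X_{w}(t'')\|\le3\cdot2^{N}H^{N+1}/\varkappa$.
\end{lemma}

\begin{proof}
The matrix $X_{w}(t+z(t'-t))$ is affine in $z$. So $f(z)=p(t+z(t'-t))$ is a nonconstant polynomial of degree at most $N$. If $\bbF=\bbR$, the coefficient of $z$ in this matrix has rank at most one, and hence $f$ has degree one. In both cases all roots $z_{i}$ of $f$ belong to $\bbF$. Let $z$ be a root of least modulus. If $|z|\ge1$, then
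\[
\varkappa\le|f(1)-f(0)|=|f(0)|\,\Bigl|\prod_{i}(1-z_{i}^{-1})-1\Bigr|
\le H^{N}\bigl((1+|z|^{-1})^{N}-1\bigr)\le 2^{N}H^{N}/|z|.
\]
Thus $|z|\le2^{N}H^{N}/\varkappa$ in any case. For $t''=t+z(t'-t)$ we have $\|X_{w}(t'')\|\le(1+2|z|)H$, which gives the bound.
\end{proof}

\begin{lemma}\label{L:relax}
Under the conditions of Theorem~\ref{T:main}, $\mu(\setA,\setB)\le\max_{k}\delta_{k}^{1/k}$.
\end{lemma}

\begin{proof}
Both sides are homogeneous of degree one under scaling of $\setA$. So it is enough to assume that all $\delta_{k}<1$ and to show that $\mu\le1$. Choose $\ell_{0}$ such that $d_{k}(w)\le e^{-1}$ for all $k$ and all words of length $\ell_{0}$. In this proof such words are treated as single letters, and lengths are counted accordingly. Each letter then has $m'=m\ell_{0}$ parameters. There are a finite set $T\subset\bbF^{m'}$ and complex numbers $\alpha_{a,k}(\tau)$ such that, for every letter $a$ and every $k$,
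\begin{equation}\label{E:comb}
\sum_{\tau\in T}\alpha_{a,k}(\tau)=1,\qquad
\Bigl\|\sum_{\tau\in T}\alpha_{a,k}(\tau)\,\ext{k}X_{a}(\tau)\Bigr\|\le e^{-1}.
\end{equation}

\emph{Step 1: a subadditive cost.}
Let $s_{1}(X)\ge\cdots\ge s_{N}(X)$ be the singular values of $X$, and let $s_{N+1}(X)=0$. Put
\[
\psi_{j}(X)=\sum_{i=1}^{j}\log^{+}s_{i}(X)=\log\max_{0\le i\le j}\|\ext{i}X\|\quad(0\le j\le N+1),\qquad
\Psi=\psi_{1}+\cdots+\psi_{N}.
\]
These functions are nonnegative and satisfy $\psi_{j}(XY)\le\psi_{j}(X)+\psi_{j}(Y)$. The gaps
\[
\Delta_{k}=2\psi_{k}-\psi_{k-1}-\psi_{k+1}=\log^{+}s_{k}-\log^{+}s_{k+1},\qquad 1\le k\le N,
\]
are nonnegative, their sum is $\psi_{1}$, and $\psi_{1}\le\Psi\le N^{2}\psi_{1}$.

The sequence $\Gamma_{n}=\max_{|w|=n}\inf_{X\in\Pi(w)}\Psi(X)$ is subadditive. Let $\gamma=\lim\Gamma_{n}/n=\inf\Gamma_{n}/n$. If $\gamma=0$, then $\mu\le1$. We suppose that $\gamma>0$ and derive a contradiction.

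Fix $c\ge\gamma+1$ such that $\sum_{\tau}|\alpha_{a,k}(\tau)|\le e^{c}$ and $\|X_{a}(\tau)\|\le e^{c}$ for all $a$, $k$ and $\tau\in T$. Put $\beta=\gamma/(4N^{3})$ and $c_{1}=2(N+2)c+3$, and fix $\varepsilon\in(0,1)$ with
\begin{equation}\label{E:eps}
(1+N^{2}c_{1})\varepsilon<\beta.
\end{equation}
Then also $(2c+3)\varepsilon<\beta$. Next, fix $\ell$ with $\Gamma_{\ell}<(\gamma+\varepsilon)\ell$. For each word of length $\ell$ fix \emph{reference} parameters for which the product has $\Psi\le(\gamma+\varepsilon)\ell\le c\ell$.

Let $n$ be a large multiple of $\ell$, and let $w$ be a word of length $n$ such that
\begin{equation}\label{E:worst}
\Psi(X)\ge\gamma n\quad\text{for all }X\in\Pi(w).
\end{equation}
Cut $w$ into blocks of length $\ell$, and let $X_{1},\ldots,X_{n/\ell}$ be their reference products. For an interval $\mathcal{I}$ of indices let $X_{\mathcal{I}}$ be the ordered product of the corresponding $X_{i}$. For $1\le k\le N$ we have
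\begin{equation}\label{E:deficit}
0\le\sum_{i\in\mathcal{I}}\psi_{k}(X_{i})-\psi_{k}(X_{\mathcal{I}})\le\varepsilon n.
\end{equation}
Indeed, by subadditivity this difference is nonnegative and is largest for the full interval. For the full interval its sum over $k$ is at most $(\gamma+\varepsilon)n-\gamma n$. It follows that
\begin{equation}\label{E:gap}
\Delta_{k}(X_{\mathcal{I}})\ge\sum_{i\in\mathcal{I}}\Delta_{k}(X_{i})-2\varepsilon n.
\end{equation}

\emph{Step 2: a short window between two large gaps.}
By~\eqref{E:worst}, $\sum_{i}\psi_{1}(X_{i})\ge\gamma n/N^{2}$. So we can fix $k$ with $\sum_{i}\Delta_{k}(X_{i})\ge4\beta n$. Each term of this sum is at most $c\ell$. Let $h$ be the multiple of $\ell$ with $2\varepsilon n\le h<2\varepsilon n+\ell$. Split $w=w'vw''$, where $w'$ is the shortest initial group of blocks that contributes at least $2\beta n$ to the sum, and $|v|=h$. For large $n$ this splitting exists, and $w''$ contributes at least
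\[
2\beta n-c\ell-ch\ge2\beta n-(2c+1)\varepsilon n>0.
\]
Let $P$ and $Q$ be the products of the reference blocks in $w'$ and $w''$. By~\eqref{E:gap}, $\Delta_{k}(P)\ge\beta n$ and $\Delta_{k}(Q)\ge\beta n$. In particular, $s_{k}(P)>1$ and $s_{k}(Q)>1$. The singular value decomposition over $\bbF$ therefore gives unit vectors $\xi,\xi',\eta,\eta'$ with
\[
\|e^{-\psi_{k}(P)}\ext{k}P-\xi(\xi')^{*}\|\le e^{-\beta n},\qquad
\|e^{-\psi_{k}(Q)}\ext{k}Q-\eta'\eta^{*}\|\le e^{-\beta n},
\]
where both normalized exterior powers have norm one. Put $p(t)=\eta^{*}(\ext{k}X_{v}(t))\xi$. For every $Y=X_{v}(t)$ we have
\begin{equation}\label{E:key}
\psi_{k}(QYP)\le\psi_{k}(P)+\psi_{k}(Q)+\log\bigl(|p(t)|+2e^{\psi_{k}(Y)-\beta n}\bigr).
\end{equation}
To see this, note that $\psi_{k}(QYP)$ is the larger of $\log\|\ext{k}(QYP)\|$ and $\psi_{k-1}(QYP)$. The first number is bounded by means of the two approximations above. The second is bounded by subadditivity, since $\psi_{k-1}(P)\le\psi_{k}(P)-\beta n$.

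\emph{Step 3: the function $p$ is not nearly constant.}
Let $t^{0}$ be the reference parameters of the blocks of $v$. By~\eqref{E:deficit},
$\psi_{k}(QX_{v}(t^{0})P)\ge\psi_{k}(P)+\psi_{k}(Q)-\varepsilon n$. Moreover, $\psi_{k}(X_{v}(t^{0}))-\beta n\le ch-\beta n\le c\ell-3\varepsilon n$. So for large $n$ inequality~\eqref{E:key} gives
\[
|p(t^{0})|\ge e^{-\varepsilon n}-2e^{c\ell-3\varepsilon n}\ge2e^{-h}.
\]
On the other hand, multiplying the combinations~\eqref{E:comb} along $v$, we get numbers $\alpha(t)$, $t\in T^{h}$, with
\[
\sum_{t}\alpha(t)=1,\qquad \sum_{t}|\alpha(t)|\le e^{ch},\qquad \Bigl|\sum_{t}\alpha(t)p(t)\Bigr|\le e^{-h}.
\]
Hence $|p(t^{1})-p(t^{0})|\ge e^{-(c+1)h}$ for some $t^{1}\in T^{h}$.

\emph{Step 4: lowering the cost.}
Pass from $t^{0}$ to $t^{1}$ by changing the $m'h$ coordinates one at a time, in chronological order. At every stage at most one block is partly changed, and its product belongs to a finite set that does not depend on $n$. All the other blocks have norm at most $e^{c\ell}$. Thus $\|X_{v}(t)\|\le Ce^{ch}$ at every stage, with $C\ge1$ independent of $n$. One of the changes alters $p$ by at least $e^{-(c+1)h}/(m'h)$. By Lemma~\ref{L:root} there is $Y=X_{v}(t'')$ with $p(t'')=0$ and, for large $n$,
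\[
\psi_{1}(Y)\le\bigl((N+2)c+1\bigr)h+O(\log n)\le c_{1}\varepsilon n.
\]
Estimate $\psi_{k}(QYP)$ by~\eqref{E:key}, and the other $\psi_{j}(QYP)$ by subadditivity. We obtain
\[
\Psi(QYP)\le\Psi(P)+\Psi(Q)+\Psi(Y)-\beta n+\log2
\le(\gamma+\varepsilon+N^{2}c_{1}\varepsilon-\beta)n+\log2.
\]
By~\eqref{E:eps} this is less than $\gamma n$ for large $n$. Since $QYP\in\Pi(w)$, this contradicts~\eqref{E:worst}.
\end{proof}

For the next lemma we use the subadditive variational principle~\cite[Appendix~A]{Mo13}, combined with Kingman's ergodic theorem.

\begin{theoremB}
Let $S$ be the shift on $\setA^{\mathbb{Z}}$, and let $f_{n}\colon\setA^{\mathbb{Z}}\to[-\infty,\infty)$ be upper semicontinuous functions with $f_{n+j}\le f_{n}+f_{j}\circ S^{n}$. Then there is an invariant probability measure $\nu$ such that $\lim_{n}f_{n}(\omega)/n=\lim_{n}(\max f_{n})/n$ for $\nu$-almost all $\omega$.
\end{theoremB}

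\begin{lemma}\label{L:closing}
Let $\setA$ be finite and $1\le k\le N$. Then $\delta_{k}\le\sigma_{k}$. Moreover, if $\sigma_{k}=0$, then $0\in L_{k}(w)$ for all sufficiently long words $w$.
\end{lemma}

\begin{proof}
We omit the index $k$. Call a word $w$ \emph{live} if $0\notin L(w)$. Subwords of live words are live. If the lengths of live words are bounded, both assertions are clear. So we assume that they are unbounded, and prove that $\sigma>0$ and $\delta\le\sigma$.

\emph{Step 1: a measure and a matrix of least rank.}
There is an invariant probability measure $\nu$ on $\setA^{\mathbb{Z}}$ such that every word whose cylinder has positive measure is live, and
\begin{equation}\label{E:typical}
d(\omega_{0}\ldots\omega_{n-1})^{1/n}\to\delta\quad\text{for almost all }\omega.
\end{equation}
If $\delta>0$, apply Theorem~B to $f_{n}(\omega)=\log d(\omega_{0}\ldots\omega_{n-1})$; then~\eqref{E:typical} forces the words of positive measure to be live. If $\delta=0$, take any invariant measure on the nonempty compact set of sequences all of whose subwords are live.

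Among all pairs consisting of a nonempty word $u$ of positive measure and a matrix $Z\in L(u)$, choose one for which $r=\operatorname{rank}Z$ is least. Then $r\ge1$. Write $Z=JR$, where $R\colon\ext{k}\bbC^{N}\to\bbC^{r}$ and $J\colon\bbC^{r}\to\ext{k}\bbC^{N}$.

Condition $\nu$ on the event that $u$ occurs at position $0$, and mark all occurrences of $u$ that begin at multiples of $|u|$. They do not overlap. By the Poincar\'e recurrence theorem, almost surely
\[
\omega=\ldots u\,v_{-1}\,u\,v_{0}\,u\,v_{1}\,u\ldots,
\]
where the displayed copies of $u$ are the marked ones, and the copy preceding $v_{0}$ begins at position $0$. The first return map of $S^{|u|}$ preserves the conditional measure, and the return time is integrable by Kac's lemma. So the possibly empty words $v_{i}$ form a stationary sequence with finite mean length. All assertions below are meant almost surely.

For $i<j$ put
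\[
v_{ij}=v_{i}\,u\,v_{i+1}\ldots u\,v_{j-1},\qquad \setY_{ij}=R\,L(v_{ij})\,J.
\]
These are affine spaces of $r\times r$ matrices, and $\setY_{jl}\setY_{ij}\subset\setY_{il}$ for $i<j<l$. \emph{Every matrix $Y\in\setY_{ij}$ is invertible.} Indeed, the word $uv_{ij}u$ occurs in $\omega$ and hence has positive measure, so the matrix $JYR\in L(uv_{ij}u)$ has rank at least $r$.

Fix one matrix in $L(a)$ for each letter $a$, and let $Z(v)\in L(v)$ be the product of these matrices along $v$. Put $g_{i}=RZ(v_{i})J$ and $g_{ij}=g_{j-1}\cdots g_{i}\in\setY_{ij}$. Then $\log^{+}\|g_{ij}\|\le C|uv_{ij}|$ with a constant $C$.

\emph{Step 2: a nilpotent algebra.}
Write $\setY_{ij}=g_{ij}(I+\setN_{ij})$, where $\setN_{ij}$ is a complex linear space. The inclusion $\setY_{jl}\setY_{ij}\subset\setY_{il}$ becomes
\begin{equation}\label{E:alg}
(I+g_{ij}^{-1}\setN_{jl}\,g_{ij})(I+\setN_{ij})\subset I+\setN_{il}.
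\end{equation}
Hence $\setN_{ij}$ increases with $j$, and for large $j$ it equals some space $\setN_{i}$. Also $g_{ij}^{-1}\setN_{j}\,g_{ij}\subset\setN_{i}$. Thus the sequence $\dim\setN_{i}$ is nonincreasing. Being stationary, it is constant, and so
\begin{equation}\label{E:conj}
g_{ij}^{-1}\setN_{j}\,g_{ij}=\setN_{i}.
\end{equation}
Let $Y,Y'\in\setN_{i}$. Choose $j$ with $Y'\in\setN_{ij}$, and then, by~\eqref{E:conj}, choose $l$ with $Y\in g_{ij}^{-1}\setN_{jl}\,g_{ij}$. Now~\eqref{E:alg} gives $YY'\in\setN_{i}$, so $\setN_{i}$ is an algebra. For $Y\in\setN_{i}$ the matrix $I+zY$ is invertible for all $z\in\bbC$, so $Y$ is nilpotent. An algebra of nilpotent matrices is strictly triangular in some basis~\cite{RR}. Therefore the subspaces $\Phi_{i}^{0}=\bbC^{r}$, $\Phi_{i}^{s+1}=\setN_{i}\Phi_{i}^{s}$ decrease to $\Phi_{i}^{r}=0$. Here and below, a set of matrices applied to a subspace means the linear span of all the images. By~\eqref{E:conj}, $g_{ij}\Phi_{i}^{s}=\Phi_{j}^{s}$.

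\emph{Step 3: subspaces that serve for all controls.}
So far the matrix $Z$ has been used at each marked copy of $u$. To remove this restriction, let $L^{\circ}(v)=L(v)-L(v)$, and for $0\le s<r$ define
\[
U_{j}^{s}=\sum_{i<j}L(v_{ij})J\Phi_{i}^{s},\qquad
W_{j}^{s}=U_{j}^{s+1}+\sum_{i<j}L^{\circ}(v_{ij})J\Phi_{i}^{s},
\]
with $U_{j}^{r}=0$. Then $W_{j}^{s}\subset U_{j}^{s}$, and by Step~2
\begin{equation}\label{E:onto}
RU_{j}^{s}=\Phi_{j}^{s},\qquad RW_{j}^{s}\subset\Phi_{j}^{s+1}.
\end{equation}
Since $v_{il}=v_{ij}uv_{jl}$, the definitions give, for $j<l$,
\begin{equation}\label{E:inv}
L(uv_{jl})U_{j}^{s}\subset U_{l}^{s},\qquad
L(uv_{jl})W_{j}^{s}\subset W_{l}^{s},\qquad
L^{\circ}(uv_{jl})U_{j}^{s}\subset W_{l}^{s}.
\end{equation}
Moreover, the matrix $Z_{jl}=Z(v_{l-1})Z\cdots Z(v_{j})Z$ belongs to $L(uv_{jl})$, and
\begin{equation}\label{E:intertwine}
RZ_{jl}=g_{jl}R.
\end{equation}

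\emph{Step 4: exact recurrence.}
Each $\setN_{i}$ equals some $\setN_{ij}$, which is determined by a finite list of words. So $\setN_{i}$ and $\Phi_{i}^{s}$ range over countable sets. By finite dimensionality, the sums in Step~3 reduce to finite sums. Hence the stationary sequence
\[
\Theta_{j}=(U_{j}^{s},W_{j}^{s},\Phi_{j}^{s})_{0\le s<r}
\]
takes countably many values. By Birkhoff's theorem, the indices $0=j_{0}<j_{1}<\cdots$ at which $\Theta_{j}=\Theta_{0}$ have a positive density, and $|uv_{0j}|/j$ has a finite limit. Fix one $\omega$ with all these properties and with~\eqref{E:typical}, and put
\[
w_{p}=uv_{j_{p-1}j_{p}},\qquad h_{p}=g_{j_{p-1}j_{p}},\qquad n_{p}=|w_{1}|+\cdots+|w_{p}|.
\]
Then $n_{p}/p$ has a finite limit, so $|w_{p}|=o(p)$.

Consider any concatenation $w=w_{p_{1}}\ldots w_{p_{e}}$, whether or not it occurs in $\omega$, and let $h=h_{p_{e}}\cdots h_{p_{1}}$. By~\eqref{E:inv}, all matrices of $L(w)$ preserve $U_{0}^{s}$ and $W_{0}^{s}$, and they induce one and the same operator on $U_{0}^{s}/W_{0}^{s}$. The eigenvalues of this operator are fixed modes of $w$. By~\eqref{E:onto} and~\eqref{E:intertwine}, the map $R$ induces a surjection $U_{0}^{s}/W_{0}^{s}\to\Phi_{0}^{s}/\Phi_{0}^{s+1}$ that intertwines this operator with $h$. As this holds for all $s$, \emph{every eigenvalue of $h$ is a fixed mode of $w$}. Since $h$ is invertible, we conclude that
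\[
\sigma>0,\qquad \rho(h)\le\sigma^{|w|}.
\]

\emph{Step 5: the growth estimate.}
We may assume that $\sigma$ is finite. In the semigroup generated by the matrices $\hat h_{p}=\sigma^{-|w_{p}|}h_{p}$, all spectral radii are at most one. Bring this semigroup to block upper triangular form with irreducible diagonal blocks. These blocks are uniformly bounded. For blocks of size one this is clear. A larger block contains a basis of the full matrix algebra, by Burnside's theorem, and the trace of the product of any of its elements with any basis element is at most $r$ in modulus.

Write each $\hat h_{i}$ as the sum of its block diagonal part and its strictly upper part, and expand $\hat h_{p}\cdots\hat h_{1}$. The terms with $r$ or more strictly upper factors vanish. Since $\log^{+}\|\hat h_{i}\|=O(|w_{i}|)=o(i)$, we get
\[
\|\hat h_{p}\cdots\hat h_{1}\|\le C'p^{r-1}\Bigl(1+\max_{i\le p}\|\hat h_{i}\|\Bigr)^{r-1}=e^{o(p)}.
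\]
The matrix $Jh_{p}\cdots h_{1}R$ lies in $L(w_{1}\ldots w_{p}u)$, and its norm is at most $\sigma^{n_{p}}e^{o(p)}$. The word $w_{1}\ldots w_{p}u$ is an initial segment of $\omega_{0}\omega_{1}\ldots$, so~\eqref{E:typical} gives $\delta\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $\lambda$ be a fixed mode of order $k$ of $w$. Then $\lambda^{j}$ is an eigenvalue of every matrix in $L_{k}(w^{j})$. Hence $\sigma_{k}\le\delta_{k}$, and equality follows from Lemma~\ref{L:closing}. We also get $\|X\|\ge\rho(X)\ge|\lambda|^{j/k}$ for all $X\in\Pi(w^{j})$. So the last two quantities in~\eqref{E:main} are at least $\max_{k}\sigma_{k}^{1/k}$. By their definitions they are at most $\mu$. Finally, $\mu\le\max_{k}\delta_{k}^{1/k}=\max_{k}\sigma_{k}^{1/k}$ by Lemma~\ref{L:relax}. This proves~\eqref{E:main}, and the last assertion of the theorem is a restatement of $\mu<1$.
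\end{proof}

\section{Fixed Determinants and Computation}

When the products can be invertible, exterior powers can be removed from the criterion.

\begin{definition}
A number $D$ is a \emph{fixed determinant of order $k\ge1$} of a nonempty word $w$ if there are subspaces $W\subset U\subset\bbC^{N}$ with $\dim U/W=k$ such that every $X\in\Pi(w)$ preserves them and has determinant $D$ on $U/W$.
\end{definition}

\begin{theorem}\label{T:det}
Under the conditions of Theorem~\ref{T:main}, suppose that for each $A\in\setA$ there is $B\in\setB$ with $\det AB\ne0$. Then $\mu(\setA,\setB)$ is the supremum of $|D|^{1/(k|w|)}$ over all words $w$, all $k$, and all fixed determinants $D$ of order $k$ of $w$. It is zero if there are none.
\end{theorem}

We use two classical facts. By Chevalley's theorem~\cite{Chev}, tensor products of completely reducible finite-dimensional complex representations of a group are completely reducible. By Kempf's theorem~\cite[Section~3]{Kempf}, if zero lies in the closure of the orbit of a vector $\xi\ne0$ in a rational representation of a connected complex semisimple group, then the stabilizer of the line $\bbC\xi$ lies in a proper parabolic subgroup.

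\begin{proof}
Allowing complex parameters changes neither the fixed modes nor the fixed determinants, since these are defined by polynomial identities. So let $\bbF=\bbC$. A filtration of $\bbC^{N}$ invariant under $\Pi(w)$, with quotients $V_{i}$, induces an invariant filtration of $\ext{k}\bbC^{N}$ with quotients $\bigotimes_{i}\ext{k_{i}}V_{i}$, where $\sum k_{i}=k$. In particular, a fixed determinant is a fixed mode of the same order.

Conversely, let $\lambda$ be a fixed mode of order $k$ of $w$. Take a filtration with irreducible quotients $V_{i}$. Put $N_{i}=\dim V_{i}$, and let $X_{i}$ be the operator induced by $X$ on $V_{i}$. The invertible matrices are dense in $\Pi(w)$. So $\lambda\ne0$, and the group that they generate is irreducible on each $V_{i}$. By the Jordan--H\"older theorem and Chevalley's theorem, some space $\bigotimes_{i}\ext{k_{i}}V_{i}$ contains a vector $\xi\neq0$ that every invertible $X\in\Pi(w)$ multiplies by $\lambda$.

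For such $X$ write $X_{i}=c_{i}S_{i}$ with $\det S_{i}=1$. The element $(S_{i})$ of $\prod_{i}\mathrm{SL}(V_{i})$ multiplies $\xi$ by $\lambda\prod_{i}c_{i}^{-k_{i}}$. If the modulus of this number differed from one for some $X$, then zero would lie in the closure of the orbit of $\xi$. By Kempf's theorem the elements $(S_{i})$, for all invertible $X$, would then preserve a common proper nonzero subspace of some $V_{i}$, which is impossible. Hence
\[
|\lambda|=\prod_{i:\,k_{i}>0}|\det X_{i}|^{k_{i}/N_{i}}
\]
for invertible $X$, and by continuity for all $X\in\Pi(w)$. The determinants in this product are polynomials without complex zeros, so they are constant. Thus $|\lambda|^{1/k}$ is a weighted geometric mean of numbers $|D_{i}|^{1/N_{i}}$, where $D_{i}$ is a fixed determinant of order $N_{i}$. It remains to apply Theorem~\ref{T:main}.
\end{proof}

We return to the general case. Call the data \emph{rational} if the matrices of $\setA$ and the matrices $E_{j}$ have entries with rational real and imaginary parts.

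\begin{theorem}\label{T:comp}
There is an algorithm that, for a finite set $\setA$ and a feedback class $\setB$ with rational data, computes $\mu(\setA,\setB)$ to any prescribed accuracy.
\end{theorem}

\begin{proof}
By interpolation, $L_{k}(w)$ is the affine hull of the matrices $\ext{k}X_{w}(t)$ with $t\in\{0,\ldots,N\}^{m|w|}$. Formula~\eqref{E:delta} also holds for the Frobenius norm, and for this norm $d_{k}(w)$ is found by least squares. This gives computable upper bounds converging to $\max_{k}\delta_{k}^{1/k}=\mu$.

To find the fixed modes, take a rational matrix $Y\in L_{k}(w)$. Let $\mathfrak{A}$ be the unital algebra generated by $L_{k}(w)$, and let $\mathfrak{J}$ be its two-sided ideal generated by the differences of elements of $L_{k}(w)$. Let $f$ be the monic polynomial of least degree with $f(Y)\in\mathfrak{J}$; the case $f=1$ is allowed. It can be found by exact linear algebra, and $\mathfrak{A}/\mathfrak{J}\cong\bbC[z]/(f)$. So the roots of $f$ are the numbers $\lambda$ for which some one-dimensional $\mathfrak{A}$-module has all of $L_{k}(w)$ acting as $\lambda$. Every simple $\mathfrak{A}$-module is a composition factor of the faithful module $\ext{k}\bbC^{N}$. Hence the roots of $f$ are exactly the fixed modes of order $k$ of $w$. Enumerating the words gives computable lower bounds converging to $\max_{k}\sigma_{k}^{1/k}=\mu$. We stop when the two bounds are close enough.
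\end{proof}

\section{Other Variants of Stabilizability}

We first consider stabilization in finite time. For state feedback without preview, the equivalence of a zero rate and stabilization in a fixed time was obtained in~\cite{PAG}.

\begin{theorem}\label{T:dead}
Under the conditions of Theorem~\ref{T:main}, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\mu(\setA,\setB)=0$;
\item[\rm(ii)] no word has a nonzero fixed mode;
\item[\rm(iii)] there is $n$ such that $0\in\Pi(w)$ for every word $w$ of length $n$.
\end{enumerate}
For rational data these conditions are decidable.
\end{theorem}

\begin{proof}
Conditions (i) and (ii) are equivalent by Theorem~\ref{T:main}, and (iii) implies (i). Assume (ii). By Lemma~\ref{L:closing} there is $\ell$ such that $0\in L_{k}(v)$ for all $k$ and all words $v$ of length $\ell$.

Put $n_{N}=0$ and $n_{k-1}=2n_{k}+\ell$. We show by descending induction on $k$ that every word of length $n_{k}$ admits a product of rank at most $k$. This is trivial for $k=N$. Let $w=w'vw''$ with $|w'|=|w''|=n_{k}$ and $|v|=\ell$, and let $P\in\Pi(w')$ and $Q\in\Pi(w'')$ have rank at most $k$. Then $\ext{k}P=\xi(\xi')^{*}$ and $\ext{k}Q=\eta'\eta^{*}$ with vectors over $\bbF$, where $\xi$ and $\eta$ are unit vectors. Consider $p(t)=\eta^{*}(\ext{k}X_{v}(t))\xi$. If $p$ is constant, it is zero, since $0\in L_{k}(v)$. Otherwise it has a zero by Lemma~\ref{L:root}. At a zero of $p$, the matrix $QX_{v}(t)P$ has rank less than $k$. The case $k=0$ is (iii).

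To decide the conditions, search in parallel for a nonzero fixed mode and for a length $\ell$ as above. Exactly one of the searches succeeds.
\end{proof}

Next, suppose that the controls may also depend on the initial state. Then only the fixed modes of order one matter.

\begin{definition}
The products~\eqref{E:prod} are \emph{pointwise path-dependent stabilizable} if for every $x\in\bbF^{N}$ and every sequence $\{A_{n}\}$ there is a sequence $\{B_{n}\}$ with $A_{n}B_{n}\cdots A_{1}B_{1}x\to0$.
\end{definition}

\begin{theorem}\label{T:point}
Let $\setA$ be finite, and let $\setB$ be a feedback class in which $E_{1},\ldots,E_{m}$ have rank at most one. Then pointwise path-dependent stabilizability is equivalent to $\sigma_{1}<1$.
\end{theorem}

\begin{proof}
We begin with the compactness argument of~\cite{K18}. Suppose that
\begin{itemize}
\item[($*$)] for every unit vector $x$, every sequence $\{A_{n}\}$ begins with a word $w$ such that $\|Xx\|<1$ for some $X\in\Pi(w)$.
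\end{itemize}
The space of pairs $(x,\{A_{n}\})$ is compact. So finitely many words and controls suffice in ($*$), with a common bound $\|Xx\|\le\theta_{0}<1$. Iterating, we achieve $\|A_{n}B_{n}\cdots A_{1}B_{1}x\|\le C\theta^{n}\|x\|$ with $C$ and $\theta<1$ independent of $x$ and $\{A_{n}\}$. In particular, ($*$) is equivalent to pointwise path-dependent stabilizability.

Assume ($*$), and let $\lambda$ be a fixed mode of order one of $w$. By the Jordan--H\"older theorem it occurs in the complexification of some irreducible subquotient $U/W$ of $\bbF^{N}$. This complexification is a line with the action $\lambda$, or a sum of two lines with the actions $\lambda$ and $\bar\lambda$. For $x\in U\setminus W$ there is therefore $c>0$ such that $\|Xx\|\ge c|\lambda|^{j}$ for all $j$ and all $X\in\Pi(w^{j})$. Hence $\sigma_{1}\le\theta<1$.

For the converse, we show by induction on $|w|$ that the closure $V$ of $\Pi(w)x$ is an affine subspace. Append a letter $A$ to $w$, and write $E_{j}=b_{j}c_{j}^{*}$ with vectors $b_{j},c_{j}$ for $j\ge1$. Let $V'$ be spanned by those $Ab_{j}$ for which $c_{j}^{*}$ does not vanish identically on $V$. For $y\in V$ we have $A\setB y\subset AE_{0}y+V'$, with equality on a dense subset of $V$. So the new closure is $AE_{0}V+V'$, which is affine.

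It follows that $\inf_{X\in\Pi(w)}\|Xx\|\le d_{1}(w)\|x\|$; for $\bbF=\bbR$ one takes the real part of a matrix of least norm in $L_{1}(w)$. If $\sigma_{1}<1$, then $\delta_{1}<1$, and ($*$) holds.
\end{proof}

Finally, give the controller in~\eqref{E:plant} a memory $z\in\bbF^{q}$, so that
\[
\begin{pmatrix}u(n)\\z(n)\end{pmatrix}=K_{n}\begin{pmatrix}y(n)\\z(n-1)\end{pmatrix},
\]
where all entries of $K_{n}$ are free. The closed loop, with state $(x,z)$, is again of the form~\eqref{E:plant}. Let $\mu^{(q)}$ be its lower minimax joint spectral radius.

For the periodic switching $www\ldots$, let $F_{w}$ be the transition matrix of the uncontrolled plant over one period. Let $V_{\mathrm{r}}$ be the space of states reachable from zero in a whole number of periods, and let $V_{\mathrm{u}}$ be the space of initial states that give zero output forever under zero input. Both spaces are invariant under $F_{w}$. Let $\rho_{0}(w)$ be the larger of the spectral radii of $F_{w}$ on $\bbF^{N}/V_{\mathrm{r}}$ and on $V_{\mathrm{u}}$, where a zero space contributes $0$.

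\begin{theorem}\label{T:memory}
For a plant~\eqref{E:plant} with finitely many regimes and for every $q\ge1$,
\[
\mu^{(q)}=\sup_{w}\rho_{0}(w)^{1/|w|}.
\]
In particular, a linear controller with one scalar of memory achieves the same optimal rate as linear controllers of any order.
\end{theorem}

\begin{proof}
By Theorem~\ref{T:main} it is enough to show that $\check\rho(w)=\rho_{0}(w)$ for the closed loop. Every $X\in\Pi(w)$ preserves $V_{\mathrm{u}}\oplus0$ and $V_{\mathrm{r}}\oplus\bbF^{q}$. It acts as $F_{w}$ on the first space and on the quotient by the second. So $\check\rho(w)\ge\rho_{0}(w)$.

For the reverse inequality we construct $X\in\Pi(w^{j})$ that maps $V_{\mathrm{r}}\oplus\bbF^{q}$ into $(V_{\mathrm{r}}\cap V_{\mathrm{u}})\oplus0$. Then $\check\rho(w)^{j}\le\rho(X)\le\rho_{0}(w)^{j}$.

One period with zero gains maps $V_{\mathrm{r}}\oplus\bbF^{q}$ onto a space $V\oplus0$ with $V\subset V_{\mathrm{r}}$. Suppose that there is $x\in V\setminus V_{\mathrm{u}}$. Keep the gains zero until the trajectory of $x$ gives a nonzero output. Store a linear function of this output in $z_{1}$, normalized so that $z_{1}=1$ on this trajectory. While $z_{1}$ is held, gains applied to it produce any desired inputs on this trajectory. At the end of the period the plant state is in $V_{\mathrm{r}}$, so it can be steered to zero in finitely many further periods. Do so, and clear the memory at the last step. The resulting product maps $V\oplus0$ into $V_{\mathrm{r}}\oplus0$ and annihilates $(x,0)$, so it lowers $\dim V$. After at most $N$ repetitions we have $V\subset V_{\mathrm{u}}$.
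\end{proof}

\section{Remarks and Open Questions}

The following examples show the role of each hypothesis of Theorem~\ref{T:main}. In them $\bbF=\bbR$, $N=2$, and $\Rot(\alpha)$ is the rotation by the angle $\alpha$.

\begin{remark}
The results of~\cite{K18} extend to compact sets $\setA$, but the reduction to periodic disturbances does not. Let $F=2\Rot(\alpha)$ with $\alpha/\pi$ irrational, and let $e(\varphi)=(\cos\varphi,\sin\varphi)^{\mathsf{T}}$. Consider the closed-loop matrices $F+e(\varphi)K$, where the disturbance is $\varphi$ and $K$ is an arbitrary row.

If $\varphi_{n}=n\alpha$, then the $n$th factor maps the line $\bbR e(\varphi_{n-1})$ into $\bbR e(\varphi_{n})$ and doubles the distance to the line, whatever $K$ is. So $\mu\ge2$. A periodic sequence, however, has an index $n$ with $\varphi_{n+1}\not\equiv\varphi_{n}+\alpha\pmod\pi$. Then $e(\varphi_{n})$ and $F^{-1}e(\varphi_{n+1})$ are independent. So the image of the $n$th factor can be placed in the line $\bbR F^{-1}e(\varphi_{n+1})$, which the next factor can annihilate. Thus $\check\rho(w)=0$ for all $w$.
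\end{remark}

\begin{remark}
The reduction can also fail when the gains are bounded in advance. Let
\[
\setA=\{\Rot(\alpha),\Rot(-\beta)\},\qquad \setB=\{\operatorname{diag}(1,\tau):~0\le\tau\le1\},
\]
where $\alpha,\beta\in(0,\pi/8)$ and $\alpha/\beta$ is irrational. Let $\varphi_{n}$ be the sum of the first $n$ angles of rotation, and let $x(n)$ be the trajectory of $x(0)=(1,0)^{\mathsf{T}}$.

There is a disturbance with $|\varphi_{n}|\le\pi/8$ for all $n$. Each control moves an argument in $(-\pi/2,\pi/2)$ towards zero. By induction, the argument of $x(n)$ stays within $\pi/8$ of $\varphi_{n}$. Hence $\|x(n+1)\|\ge\cos(\pi/4)\|x(n)\|$, and $\mu\ge\cos(\pi/4)$.

For a periodic disturbance, on the other hand, $|\varphi_{n}|>\pi/2$ for some $n$. Take $\tau_{1}=\tau_{n+1}=0$ and $\tau_{2}=\cdots=\tau_{n}=\tau\in(0,1]$. The accumulated argument of $x(n)$ is continuous in $\tau$. It equals $\varphi_{n}$ at $\tau=1$ and tends to $\alpha$ or $-\beta$ as $\tau\to0$. For some $\tau$ it equals $\pm\pi/2$, and then the product of length $n+1$ is zero. Again $\check\rho(w)=0$ for all $w$.
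\end{remark}

\begin{remark}\label{R:rank}
Over $\bbR$ the formula in terms of fixed modes needs the rank condition. Let $\setA=\{I\}$ and $\setB=\{I+t\Rot(\pi/2):t\in\bbR\}$. All determinants are at least one, and $I\in\setB$, so $\mu=1$. But the complex values $t=\pm i$ give two factors with zero product, so there is no nonzero fixed mode.
\end{remark}

In Remark~\ref{R:rank} the last two expressions in~\eqref{E:main} are still equal to $\mu$. This suggests the first of the following questions.

\begin{problem}
Does the equality $\mu(\setA,\setB)=\sup_{w}\check\rho(w)^{1/|w|}$ hold for every finite set $\setA$ and every real affine space $\setB$?
\end{problem}

The recurrence argument in Lemma~\ref{L:closing} gives no bound on the period. Accordingly, Theorem~\ref{T:comp} comes with no estimate of the running time.

\begin{problem}
For a finite set $\setA$ and a feedback class $\setB$, how fast do the lower bounds given by the fixed modes of words of length at most $n$ converge to $\mu(\setA,\setB)$?
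\end{problem}

\end{document}
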